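\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\bdd}{{\sc RS-BDD}$(d)$}
\newcommand{\imss}{{\sc IMSS}$(d)$}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ord}{ord}

\title{NP-Hardness of Reed-Solomon Decoding on Consecutive Integers,\\ and the Hilbert-Kamke Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Moments Subset Sum} problem of Gandikota, Ghazi and Grigorescu asks whether a given set of $N$ numbers has a subset with prescribed size and prescribed first $d$ power sums. Their hardness proof, and the recent one of Wan and Zhang, write the hard instance into the set. We ask whether the set is needed at all.

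It is not. For every fixed rational $0<\gamma\le 1/150$ and $d=\lfloor N^\gamma\rfloor$, the problem is NP-complete over the integers when the set is $\{1,2,\dots,N\}$. The reduction is deterministic, and its negative instances have no solution in integers of any size or sign. Consequently, solvability of the classical \emph{Hilbert-Kamke} system $x_1^j+\dots+x_k^j=m_j$ $(1\le j\le d)$ is NP-complete, when $d$ is part of the input and $k$ is given in unary.

For the same $d$ and at every fixed rational rate, it follows that deciding whether a word lies within distance $N-K-d$ of the dimension-$K$ Reed-Solomon code with evaluation points $1,2,\dots,N$ is NP-complete over $\Q$. The same reduction is correct over every prime field of size greater than $N^{d+2}$. The code does not depend on the instance, so preprocessing does not help unless $\mathrm{NP}\subseteq\mathrm{P}/\poly$.

The proof uses no explicit Prouhet-Tarry-Escott solutions of growing degree. Its main step is a structure theorem for real polynomials of degree $d$ that are nearly integral on a certain periodic set, over a range only polynomial in $d$.
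\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

NP-hardness proofs for decoding Reed-Solomon codes choose the evaluation points to suit the reduction. In this work we give up that freedom and take the points to be $1,2,\dots,N$. Doing so leads to a question that mentions neither a code nor an input set: \emph{how hard is it to tell whether given numbers are the power sums of some integers?} This is the decision version of the Hilbert-Kamke problem, which number theorists have studied for a century.

For a set $\mathcal D$ of $N$ points in a field $\F$, the Reed-Solomon code $RS_{\mathcal D,K}$ consists of the evaluations on $\mathcal D$ of all polynomials of degree less than $K$. It can be decoded efficiently up to the Johnson radius $N-\sqrt{NK}$ \cite{GS99}, and its covering radius is $N-K$. The following problem lies $d$ errors below the covering radius.

\begin{itemize}
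\item[] {\bf Problem} \emph{Bounded Distance Decoding with gap $d$} (\bdd)
\item[] {\bf Input} A code $RS_{\mathcal D,K}$ and a word $y\in\F^N$
\item[] {\bf Goal} Decide whether some codeword agrees with $y$ in at least $K+d$ positions
\end{itemize}

Guruswami and Vardy \cite{GV05} proved NP-hardness for $d=1$. Gandikota, Ghazi and Grigorescu \cite{GGG18} reached $d=\Theta(\log N/\log\log N)$ over $\Q$ and over large prime fields. Wan and Zhang \cite{WZ26} recently reached $d=N^{\alpha}$ for every $\alpha<1/2$ over finite extension fields, by a method which, as they explain, does not apply to prime fields. The last two results go through Moments Subset Sum, and both encode a formula in a carefully designed input set. We study the version with nothing to design.

\begin{itemize}
\item[] {\bf Problem} \emph{Interval Moments Subset Sum} (\imss)
\item[] {\bf Input} Integers $k\le N$ in unary, and integers $m_1,\dots,m_d$ in binary
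\item[] {\bf Goal} Decide whether some $S\subseteq[N]=\{1,\dots,N\}$ of size $k$ has $\sum_{s\in S}s^j=m_j$ for all $j\in[d]$
\end{itemize}

There are reasons to expect this problem to be easy. For $d=1$ it amounts to two inequalities. Dynamic programming solves it in time $N^{O(d^2)}$, which is quasi-polynomial throughout the range of \cite{GGG18}. Moreover, the Hilbert-Kamke system
\begin{equation}\label{eq:HK}
x_1^j+x_2^j+\dots+x_k^j=m_j\qquad(1\le j\le d),\qquad x_i\in\Z_{\ge0},
\end{equation}
obeys a local-global principle when $k\ge d(d+1)$, for sufficiently large targets with nonsingular local solutions \cite{Ark84,Woo22}.

\subsection{Contributions}

Our first result shows that one explicit family of codes is hard to decode at a polynomial gap.

\begin{theorem}\label{thm:rs}
Fix rationals $0<\gamma\le1/150$ and $0<\rho<1$. Let $\mathcal D=[N]$, $K=\lfloor\rho N\rfloor$ and $d=\lfloor N^\gamma\rfloor$. Over $\Q$, \bdd\ for these codes is NP-complete under deterministic many-one reductions.

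The reduction outputs an integer word, and it is also correct over every prime field $\F_p$ with $p>N^{d+2}$. In particular, for any sequence of primes with $N^{d+2}<p_N\le2^{\poly(N)}$, the problem over $\F_{p_N}$ has no polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm{P}/\poly$.
\end{theorem}

The last assertion answers, for these parameters, the question of \cite{GGG18} on decoding with preprocessing. If $p$ is part of the input, we get NP-hardness under zero-error randomized reductions, where randomness serves only to find $p$. Even for freely chosen evaluation points, the largest gap we know of in the literature over $\Q$ or prime fields is that of \cite{GGG18}. Our exponent is smaller than the one obtained in \cite{WZ26} over extension fields, and we have not optimized it.

Theorem~\ref{thm:rs} comes from the following statement about integers.

\begin{theorem}\label{thm:mss}
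Fix rationals $0<\gamma\le1/150$, $0<\rho<1$ and $0<\delta\le1$. Let $d=\lfloor N^\gamma\rfloor$ and $k=\lfloor\rho N\rfloor+d$. Given $N$ in unary and integers $m_1,\dots,m_d$, it is NP-hard under deterministic many-one reductions to distinguish between the following cases.
\begin{itemize}
\item[] {\sc Yes:} Some $k$-element subset of $[N]$ has power sums $m_1,\dots,m_d$.
\item[] {\sc No:} There are no $x_1,\dots,x_k\in\Z$, distinct or not, with $\sum_i x_i^j=m_j$ for all $1\le j\le\delta d$.
\end{itemize}
\end{theorem}

Thus \imss\ is NP-complete for these $d$. By the dynamic program above, it cannot be NP-hard for $d=N^{o(1)}$ unless NP has algorithms running in time $2^{n^{o(1)}}$. A solution of \eqref{eq:HK} has entries at most $m_1$, so we also obtain the following.

\begin{corollary}
Given $k$ in unary and a list $m_1,\dots,m_d$ of any length, it is NP-complete to decide whether the Hilbert-Kamke system \eqref{eq:HK} is solvable.
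\end{corollary}

\subsection{Proof Overview}

\paragraph{Power sums determine residues}
Suppose two multisets of integers, whose sizes and elements are $\poly(d)$, share their first $d$ power sums. The difference of their generating polynomials is small and divisible by $(z-1)^{d+1}$, and taking norms shows that it vanishes at many other roots of unity. We choose three primes $q_1,q_2,q_3$, each a small constant times $\sqrt d$, and view $\Z/q_1q_2q_3\Z$ as a three-dimensional grid. The power sums then determine the number of points on every axis-parallel line of the grid. Prescribing these numbers lets us encode the problem of decomposing a tripartite graph into triangles. This gives soundness.

\paragraph{Absorbing the remaining information}
Completeness is harder, because the targets must be computed without knowing the decomposition. We compute them from a \emph{signed} decomposition, which is easy to write down, together with a large auxiliary set $S_0$. This set lies in a periodic set $W$ chosen not to interfere with the encoding. A true decomposition differs from the signed one by a polynomial $h$ that vanishes to a large \emph{constant} order at certain roots of unity. We show that any such $h$ can be cancelled, in all $d$ moments, by rearranging $S_0$ inside $W$. The rearrangement only has to exist. This is how we avoid the explicit Prouhet-Tarry-Escott (PTE) solutions of size $2^d$ that limit \cite{GGG18}.

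\paragraph{Nearly integral polynomials}
By Fourier inversion, it suffices to understand the real polynomials $\theta$ of degree at most $d$ that are close to integers on $W\cap[N]$. Weyl-type bounds, which save $N^{-\Theta(1/d^2)}$, say nothing when $N=\poly(d)$. There are also unexpected examples. For instance, $(-1)^x/2^{d+1}$ is congruent modulo $1$ to a polynomial of degree $d$, as one sees by expanding $(1-2)^x$.

We first use the dilates of one PTE solution, obtained by pigeonhole, to show that the signed distance from $\theta$ to $\Z$ is a quasi-polynomial on each residue class in $W$. We then compare different classes. A $q_i$-adic argument bounds the denominators of their differences in terms of degrees. Conversely, a very small nonzero algebraic number must have a large denominator. Playing these facts against each other shows that, up to a small error, $\theta$ sees only constantly many moments of $h$ along each line, and these vanish.

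\subsection{Related Work}

Guruswami and Vardy \cite{GV05} proved hardness of maximum-likelihood decoding with preprocessing for specially constructed codes. For full-length codes, Cheng and Wan \cite{CW07,CW10} gave reductions from the discrete logarithm problem. The idea of supplying a pool of auxiliary elements and proving only that a completion exists appears in \cite{WZ26}. There it rests on the Weil bound, and soundness comes from a quotient of the extension field.

Boyd \cite{Boy97} and Borwein and Mossinghoff \cite{BM00} used the fact that a small polynomial with a high-order zero at $1$ has further cyclotomic factors. Our Lemma~\ref{lem:rigid} applies their norm argument twice. Alpers and Tijdeman \cite{AT07} connect the PTE problem with discrete tomography. Reconstructing a three-dimensional table from its line sums is NP-complete \cite{IJ94}, and the gadget in Lemma~\ref{lem:tri} is a variant of Holyer's \cite{Hol81}.

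Proving existence through a Fourier integral for a random subset follows Freiman and Litsyn \cite{FL99}, who count spectral-null words of fixed order, and Kuperberg, Lovett and Peled \cite{KLP17}. The products $\prod_j(z^j-1)$ in the proof of Proposition~\ref{prop:denom} are borrowed from Habiro's cyclotomic completion \cite{Hab04}.

\section{Preliminaries}

We identify a finitely supported integer sequence $(f_x)_{x\in\Z}$ with the Laurent polynomial $f(z)=\sum_x f_xz^x$, and a finite set or multiset with its sequence of multiplicities. Write $\|f\|_1=\sum_x|f_x|$, $\langle\theta,f\rangle=\sum_x f_x\theta(x)$ and $p_j(f)=\sum_x f_xx^j$. We write $f\sim_d g$ if $p_j(f)=p_j(g)$ for all integers $0\le j\le d$. For integer $d$, this says that $(z-1)^{d+1}$ divides $f-g$.

For real $t$, let $e(t)=e^{2\pi it}$ and let $\|t\|$ be the distance from $t$ to $\Z$. The shift operator is $(TF)(x)=F(x+1)$. We use Markov's inequality: a complex polynomial $G$ of degree at most $\ell$ satisfies $\sup_I|G'|\le(2\ell^2/|I|)\sup_I|G|$ on every real interval $I$.

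The first lemma is a form of the reduction in \cite{GGG18} that keeps the evaluation points unchanged.

\begin{lemma}\label{lem:bdd}
Let $N\ge3$, and let $u$ be supported on $[N]$, with $\|u\|_1\le2N$ and $p_0(u)=k$, where $d<k\le N$. One can compute in polynomial time a word $y\in\Z^N$ with the following property, over $\Q$ and over every $\F_p$ with $p>N^{d+2}$. Some word of $RS_{[N],k-d}$ agrees with $y$ in at least $k$ positions if and only if some $S\subseteq[N]$ has $S\sim_d u$.
\end{lemma}

\begin{proof}
Write $\prod_x(1-xt)^{u_x}=\sum_i a_it^i\in\Z[[t]]$, and let $y$ list the values of $Y(x)=\sum_{i=0}^d a_ix^{k-i}$ on $[N]$. A polynomial $G$ of degree less than $k-d$ agrees with $Y$ on a $k$-element set $S$ exactly when $Y-G=\prod_{s\in S}(x-s)$. Such a $G$ exists if and only if $\prod_{s\in S}(1-st)\equiv\sum_i a_it^i\pmod{t^{d+1}}$. By Newton's identities, this means that $p_j(S)=p_j(u)$ in the field for all $j\le d$. Since $|p_j(S)-p_j(u)|\le3N^{d+1}$, these equalities hold in $\F_p$ if and only if they hold in $\Z$.
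\end{proof}

We next describe the problem from which we reduce.

\begin{definition}
A tripartite graph is \emph{balanced} if every vertex has equally many neighbors in the two other parts. A \emph{$\lambda$-fold decomposition} assigns nonnegative integer weights to its triangles so that every edge receives total weight $\lambda$.
\end{definition}

We use the following theorem of Bellare, Goldwasser, Lund and Russell \cite{BGLR93}, in the form given in \cite{ABSS97}. For every constant $\lambda_0$, given a set system and an integer $t$, it is NP-hard to distinguish the case where $t$ of the sets partition the universe from the case where every cover has more than $\lambda_0t$ sets.

\begin{lemma}\label{lem:tri}
For every constant $\lambda_0\ge1$, it is NP-hard to distinguish balanced tripartite graphs with a $1$-fold decomposition from those with no $\lambda$-fold decomposition for any $1\le\lambda\le\lambda_0$.
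\end{lemma}

\begin{proof}
Start from a set system as above. Add $t$ new items, and replace each set by $t$ copies, each containing a different new item. In the first case the new system has an exact cover. Conversely, nonnegative integer weights that cover every item exactly $\lambda$ times have total $\lambda t$, and so give a cover by at most $\lambda t$ original sets.

For each set $\sigma$, take the torus $(\Z/12|\sigma|\Z)^2$ with edges in the directions $(1,0)$, $(0,1)$ and $(1,1)$. Its three parts are given by the sum of the coordinates modulo $3$. Its triangles are the translates of $\{(0,0),(1,0),(1,1)\}$, called black, and those of $\{(0,0),(0,1),(1,1)\}$, called white. Deleting the edges of the white triangle $\{(1,0),(1,1),(2,1)\}$ destroys it and three black triangles. It leaves a hole bounded by the induced hexagon
\[(0,0),\ (1,0),\ (2,0),\ (2,1),\ (2,2),\ (1,1).\]
Make one such hole for each item of $\sigma$, translating by multiples of $(12,0)$. Now take one hexagon for each item, and identify with it the boundaries of all the holes made for that item.

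The edges of the resulting graph are partitioned by the hexagons and the surviving black triangles, so the graph is balanced. The hexagons are induced and no edge joins two of them. Hence every triangle has a vertex off the hexagons, and is a surviving triangle of one torus.

An exact cover gives a $1$-fold decomposition: use the white triangles of the chosen sets and the black triangles of the others. Now consider any $\lambda$-fold decomposition. An edge outside the hexagons lies in one black and one white triangle, and the surviving triangles of a torus are connected through such edges. So the white triangles of $\sigma$ have a common weight $w_\sigma$. An edge of the hexagon of item $i$ lies in exactly one triangle for each $\sigma\ni i$, and that triangle is white. Therefore $\sum_{\sigma\ni i}w_\sigma=\lambda$ for every item $i$.
\end{proof}

The only PTE solutions that the reduction computes have constant degree.

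\begin{lemma}\label{lem:blocks}
Fix an integer $E\ge2$. Given $n$, one can find in time $\poly(n)$ an integer $L$ with $n^2\le L\le\poly(n)$ and $n+1$ disjoint subsets of $[L]$ that are equivalent under $\sim_{E-1}$ and have a common size $B$, where $1\le B\le E^2$.
\end{lemma}

\begin{proof}
Let $t=E^2$ and $L=t^{t+E}(t!\,n^t+1)$. There are at least $(L/t)^t$ subsets of $[L]$ of size $t$, and at most $t^EL^{E(E-1)/2}$ values of $(p_1,\dots,p_{E-1})$. So more than $t!\,n^t$ of these sets share a value, and we can list them. The Erd\H{o}s-Rado lemma \cite{ER60}, whose proof is a greedy algorithm, finds among them a sunflower with $n+1$ petals. Remove its core.
\end{proof}

\section{Reduction from Triangle Decomposition to \texorpdfstring{\imss}{IMSS(d)}}\label{sec:red}

\paragraph{Parameters}
Fix $\gamma,\rho,\delta$ as in Theorem~\ref{thm:mss}, and define the constants
\[c=\lceil6/\gamma\rceil,\qquad b=\lceil4c^2/\delta\rceil,\qquad E=21\cdot400^2\,(b+1).\]
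Let $\Gamma$ be an instance of Lemma~\ref{lem:tri} with $\lambda_0=E^6$, on the vertex set $V=V_1\cup V_2\cup V_3$. Since $\Gamma$ is balanced, every two parts are joined by the same number $\tau$ of edges. Lemma~\ref{lem:blocks} with $n=|V|$ gives disjoint \emph{blocks} $X_v\subseteq[L]$ of size $B$, one for each $v\in V$ and one for an extra symbol $*$.

Let $q=L^2$, choose distinct primes $q_1,q_2,q_3\in[q,2q]$, and put
\[Q=q_1q_2q_3,\qquad d=bq^2,\qquad N=\lceil d^{1/\gamma}\rceil,\qquad k=\lfloor\rho N\rfloor+d.\]
Adding isolated vertices makes $q$ as large as we wish. All asymptotic notation refers to $q\to\infty$ with $\gamma,\rho,\delta$ fixed. For large $q$ we have $d=\lfloor N^\gamma\rfloor$, $N\ge d^{150}$, $N^2\le q^c$ and $Q\le d^{3/2}$.

\paragraph{The grid}
Set
\[s_i=E!\,Q/q_i\quad(i=1,2,3),\qquad H(z)=\prod_{i=1}^3(z^{s_i}-1)^E.\]
The \emph{$i$-th coordinate} of an integer $x$ is the unique $\alpha\in[q_i]$ with $x\equiv s_i\alpha\pmod{q_i}$. Thus $s_1\alpha_1+s_2\alpha_2+s_3\alpha_3$ has coordinates $(\alpha_1,\alpha_2,\alpha_3)$. A coordinate is \emph{special} if it is at most $L$, and $x$ is \emph{fully special} if all three of its coordinates are. A \emph{line} is a residue class modulo $q_iq_j$ with $i\ne j$. Equivalently, a line is obtained by fixing two coordinates. The \emph{line sums} of $f$ are the sums of its coefficients over lines.

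\paragraph{The signed decomposition}
For $v_i\in V_i\cup\{*\}$, let
\[[v_1,v_2,v_3]=X_{v_1}(z^{s_1})\,X_{v_2}(z^{s_2})\,X_{v_3}(z^{s_3}).\]
This is a set of $B^3$ fully special integers in $[N]$, and distinct triples give disjoint sets. For an edge $vw$ or a vertex $v$, define $[vw]$ and $[v]$ by putting $*$ in the missing positions. Let
\[f_0=\sum_{\text{edges }vw}[vw]\;-\;\sum_{v\in V}\frac{\deg v}{2}\,[v]\;+\;\tau\,[*,*,*].\]
Then $p_0(f_0)=\tau B^3$ and $\|f_0\|_1\le7\tau B^3$. Note that $8\tau B^3\le8L^4\le d$.

We claim that
\begin{equation}\label{eq:lines}
\begin{gathered}
\text{a line sum of $f_0$ is $B$ if the two fixed coordinates lie in $X_v\times X_w$}\\
\text{for an edge $vw$ between the corresponding parts, and is $0$ otherwise.}
\end{gathered}
\end{equation}
Only the cases involving $X_*$ need checking. On $X_v\times X_*$, the $(\deg v)/2$ edges from $v$ to the third part cancel the term of $v$. On $X_*\times X_*$, the vertices of the third part contribute $-\tau B$, which cancels the last term.

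\paragraph{The targets}
In Section~\ref{sec:aux} we construct a union $W$ of residue classes modulo $Q$, and an \emph{auxiliary set} $S_0\subseteq W\cap[N]$ of size $k-\tau B^3$. The following properties will hold.

\begin{enumerate}[{Property} (1):]
\item (Separation) No element of $W$ has more than one special coordinate. If $x$ has exactly two special coordinates, then some line through $x$ contains no element of $W$ and no fully special integer.
\item (Rigidity) Suppose that $u\sim_{\delta d}0$, that $\|u\|_1\le N^2$, and that $u$ is supported on an interval of length at most $N^2$. Then all line sums of $u$ vanish.
\item (Absorption) Suppose that $h$ is supported on $[N]$, is divisible by $H$, and has $\|h\|_1\le d$. Then some set $S_1\subseteq W\cap[N]$ satisfies $S_1+h\sim_dS_0$.
\end{enumerate}

The first two properties give soundness and the third gives completeness. The reduction outputs
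\[m_j=p_j(S_0+f_0)\qquad(1\le j\le d).\]
Observe that $p_0(S_0+f_0)=k$ and $\|S_0+f_0\|_1\le2N$.

\begin{lemma}[Main]\label{lem:main}
If $\Gamma$ has a $1$-fold decomposition, then some $S\subseteq[N]$ satisfies $S\sim_dS_0+f_0$. If some multiset $Z$ of integers satisfies $Z\sim_{\delta d}S_0+f_0$, then $\Gamma$ has a $B^3$-fold decomposition.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:mss} and~\ref{thm:rs}]
We have $N=\poly(|V|)$, and the construction takes deterministic time $\poly(N)$. Since $1\le B^3\le E^6$, Theorem~\ref{thm:mss} follows from Lemmas~\ref{lem:tri} and~\ref{lem:main}. The hardness in Theorem~\ref{thm:rs} follows by applying Lemma~\ref{lem:bdd} to $u=S_0+f_0$. For membership in NP, guess the positions of agreement and interpolate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We begin with completeness. Let $f$ be the union of the sets $[v_1,v_2,v_3]$ over the $\tau$ triangles of a $1$-fold decomposition. Every edge lies in one of these triangles, and every vertex $v$ lies in $(\deg v)/2$ of them. Expanding the product below therefore gives
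\[h:=f-f_0=\sum_{v_1v_2v_3}\ \prod_{i=1}^3\bigl(X_{v_i}(z^{s_i})-X_*(z^{s_i})\bigr).\]
Each $X_v-X_*$ is divisible by $(z-1)^E$, so $H$ divides $h$. Also $\|h\|_1\le8\tau B^3\le d$. Let $S_1$ be given by Property (3). It is disjoint from $f$ by Property (1), and $S=S_1\cup f$ satisfies $S=S_1+h+f_0\sim_dS_0+f_0$.

For soundness, put $u=Z-S_0-f_0$. The $k$ elements of $Z$ have absolute value at most $\sqrt{m_2}\le\sqrt{2N^3}$, and $\|u\|_1\le3N$. By Property (2), $Z$ has the same line sums as $S_0+f_0$. The multiplicities of $Z$ are nonnegative, so Property (1) shows that no element of $Z$ has exactly two special coordinates.

A line whose two fixed coordinates are special misses $S_0$. Hence the number of elements of $Z$ on it is given by \eqref{eq:lines}, and all of them are fully special. It follows that every fully special element of $Z$ has coordinates in $X_{v_1}\times X_{v_2}\times X_{v_3}$ for some triangle $v_1v_2v_3$ of $\Gamma$. Give each triangle the number of such elements as its weight. An edge corresponds to $B^2$ lines with $B$ elements each, so it receives total weight $B^3$.
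\end{proof}

\subsection{Constructing the auxiliary sets $W$ and $S_0$}\label{sec:aux}

Let $A_i$ be the set of integers whose $i$-th coordinate is not special. Using the parity of that coordinate, split $A_i$ into two parts $A_{ij}$, one for each $j\ne i$. Each $A_{ij}$ is a union of at least $q_i/3$ classes modulo $q_i$. Define
\[W=\{x\in\Z:\ \text{whenever the $j$-th coordinate of $x$ is special, $x\in A_{ij}$ for both $i\ne j$}\}.\]
The set $W$ contains $A_1\cap A_2\cap A_3$, so its density is $1-o(1)$.

Let $\ell=d^3$ and choose a prime $P\in(\ell,2\ell]$. Order the elements $x$ of $W\cap[N]$ by the remainder $x\bmod P\in\{0,\dots,P-1\}$, breaking ties by size. Let $S_0$ consist of the first $k-\tau B^3$ of them.

\section{Verifying Properties (1), (2), (3)}

\subsection{Proof of Properties (1) and (2)}

The first part of Property (1) is immediate from the definition of $W$. Suppose that the $i$-th coordinate of $x$ is the only one that is not special. Then $x\notin A_{ij}$ for one of the two indices $j\neq i$. The class of $x$ modulo $q_iq_j$ is the required line.

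Since $N^2\le q^c$ and $\delta d\ge4c^2q^2$, Property (2) follows from the next lemma after multiplying $u$ by a power of $z$.

\begin{lemma}\label{lem:rigid}
Let $p,p'\in[q,2q]$ be distinct primes. If $u\in\Z[z]$ has $\deg u\le q^c$ and $\|u\|_1\le q^c$, and $(z-1)^{4c^2q^2+1}$ divides $u$, then $z^{pp'}-1$ divides $u$.
\end{lemma}

\begin{proof}
Put $J=cp'$, and let $\zeta$ be a primitive $p$-th root of unity. For $j<J$, the algebraic integer $u^{(j)}(\zeta)/j!$ is divisible by $(\zeta-1)^{4c^2q^2+1-J}$. Its norm is thus a multiple of $p^{4c^2q^2+1-J}$. Its conjugates have absolute value at most $q^{cJ}$, so the norm has absolute value at most $q^{cJ(p-1)}$. As $cJ(p-1)+J\le4c^2q^2$, the norm is zero. Hence $\Phi_p^J$ divides $u$, where $\Phi_p$ is the cyclotomic polynomial. By symmetry, $\Phi_{p'}$ divides $u$.

Now let $\omega$ have order $pp'$. The norm of $\Phi_p(\omega)=(\omega^p-1)/(\omega-1)$ is $\pm(p')^{p-1}$. So the norm of $u(\omega)$ is a multiple of $(p')^{J(p-1)}\ge q^{cp'(p-1)}$. It has absolute value at most $q^{c(p'-1)(p-1)}$, and so $u(\omega)=0$. Thus $u$ vanishes at every root of $z^{pp'}-1$.
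\end{proof}

\subsection{Three helper propositions}

A \emph{quasi-polynomial} is a function $F(x)=\sum_\zeta\zeta^xF_\zeta(x)$ on $\Z$, where $\zeta$ ranges over finitely many roots of unity and the \emph{components} $F_\zeta$ are complex polynomials. The components are determined by $F$. The roots $\zeta$ with $F_\zeta\ne0$ are its \emph{frequencies}. We call $F$ \emph{tame} if all its frequencies have order coprime to $Q$. Put $\len G=1+\deg G$, with $\len0=0$, and
\[\wt F=\max_\zeta\ \ord(\zeta)\cdot\len F_\zeta.\]

A \emph{valuation over $p$} will mean the valuation $\nu$ at an unramified prime above $p$ in a number field. It takes integer values on nonzero elements, and $\nu(p)=1$. If $\ord(\zeta)$ is coprime to $Q$, then every prime of $\Q(\zeta)$ above $q_i$ is unramified. For a polynomial $G$, let $\nu(G)$ be the least valuation of a coefficient. This is unchanged by integer translations of the variable.

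The following statements are proved in Section~\ref{sec:helpers}. Recall that $\ell=d^3$ and that $d$ is large.

\begin{proposition}\label{prop:lift}
Let $M\ge\ell^7$ be an integer, and let $\phi$ be a real polynomial of degree at most $d$ with $\sum_{y=0}^M\|\phi(y)\|^2\le\ell$. Then there is a quasi-polynomial congruent to $\phi$ modulo $1$ on all of $\Z$, with at most $\ell$ frequencies, each of order at most $\ell$. Its components have degree less than $\ell$ and are bounded by $4\ell^2/\sqrt M$ on the real interval $[-1,M+1]$.
\end{proposition}

\begin{proposition}\label{prop:denom}
Let $F$ be a tame quasi-polynomial.
\begin{enumerate}[(a)]
\item Suppose that $F$ is integer-valued on the class of $r$ modulo $Q^7$. Then $F(\Z)\subseteq\Z[1/Q]$. Each $F_\zeta$ lies in $\Q(\zeta)[x]$, and $F_{\sigma\zeta}=\sigma F_\zeta$ for every automorphism $\sigma$ of $\Q(\zeta)$. Moreover, $\nu(F_\zeta(x))\ge0$ whenever $\nu$ lies over $q_i$ and $x\equiv r\pmod{q_i^7}$.
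\item Suppose that $F\ne0$ and $F(\Z)\subseteq\Z[1/Q]$. Let $\zeta$ attain $\wt F$, and let $m=\len F_\zeta$. Then some positive integer of size at most $(\wt F)^{2m}$ multiplies the leading coefficient of $F_\zeta$ into $\Z[1/Q][\zeta]$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:glue}
Let $\nu$ be a valuation over a prime $p>400$, and let $A\subseteq\Z$ be a union of at least $p/3$ classes modulo $p$. Let $\mu\ge0$ and put $\mu_j=\mu\,(400/p)^j$. Let $(G_r)_{r\in A}$ be polynomials of degree less than $p^7$ that depend only on $r$ modulo $p^7$. Suppose that $\nu(G_r(r))\ge0$ and $\len G_r\le15\mu$ for all $r\in A$, and that
\[\len(G_r-G_s)\le\mu_j\qquad\text{whenever }j\ge1\text{ and }r\equiv s\pmod{p^{j-1}}.\]
Then $\nu(G_r)\ge-15\mu_1$ for all $r\in A$, and $\nu(G_r-G_s)\ge-(14+j)\mu_j$ for all such $j,r,s$.
\end{proposition}

\subsection{The structure of nearly integral polynomials}

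Call a real polynomial $\theta$ of degree at most $d$ \emph{major} if
\[\sum_{x\in W\cap[N]}\|\theta(x)\|^2\le\ell.\]
Fix a major $\theta$, and put $\eta=N^{-1/3}\le d^{-50}$. Our aim is to show that $\langle\theta,h\rangle$ is close to an integer for every $h$ as in Property (3).

For each $a\in W\cap[Q]$, apply Proposition~\ref{prop:lift} to $\phi(y)=\theta(a+Qy)$ with $M=\lfloor(N-a)/Q\rfloor$. This gives
\begin{equation}\label{eq:class}
\theta(a+Qy)\equiv\sum_\alpha\alpha^yR_{a,\alpha}(y)\pmod1\quad(y\in\Z),\qquad\sup_{[-1,M+1]}|R_{a,\alpha}|\le\eta/\ell.
\end{equation}
We rewrite this in the variable $x=a+Qy$. For each frequency $\alpha$, choose $\beta$ with $\beta^Q=\alpha$. Factor $\beta=\zeta\omega$, where $\ord(\zeta)$ is coprime to $Q$ and $\ord(\omega)$ divides a power of $Q$. Since $\ord(\alpha)\le\ell<q^7$, we have $\ord(\zeta)\le\ell$ and $\omega^{Q^7}=1$. For $r\equiv a\pmod Q$, define
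\[\eps_r(x)=\sum_\alpha\zeta^x\,\omega^r\beta^{-a}\,R_{a,\alpha}\Bigl(\frac{x-a}{Q}\Bigr),\qquad F_r=\theta-\eps_r.\]
For every $r\in W$, these are tame quasi-polynomials that depend only on $r$ modulo $Q^7$. Their frequencies have order at most $\ell$, and their components have degree less than $\ell$. Also
\begin{equation}\label{eq:small}
\sum_\zeta\ \sup_{[0,N]}|\eps_{r,\zeta}|\le\eta.
\end{equation}
By \eqref{eq:class}, $F_r$ is integer-valued on the class of $r$ modulo $Q^7$. So Proposition~\ref{prop:denom}(a) applies to it.

We now compare the $F_r$ for different $r$. Identify a triple of integers $(r_1,r_2,r_3)$ with the class $r$ modulo $Q^7$ for which $r\equiv r_i\pmod{q_i^7}$. A \emph{box} of \emph{type} $\kappa\in\{0,\dots,7\}^3$ is a product of three \emph{sides}, all of whose corners lie in $W$. Side $i$ is a single integer if $\kappa_i=0$. Otherwise it is an ordered pair of integers that are congruent modulo $q_i^{\kappa_i-1}$.

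For a box $\square$, let $F_\square$ be the alternating sum of $F_r$ over its corners, that is, the iterated difference along the sides with $\kappa_i\ge1$. Put $\bar q_i=q_i/400>1$ and $\bar q^{\,\kappa}=\prod_i\bar q_i^{\,\kappa_i}$.

\begin{lemma}[Structure]\label{lem:structure}
Every box $\square$ of type $\kappa$ satisfies $\wt F_\square\le(d+1)/\bar q^{\,\kappa}$. If moreover $\kappa_i=0$, then for every frequency $\zeta$ and every valuation $\nu$ of $\Q(\zeta)$ over $q_i$,
\[\nu(F_{\square,\zeta})\ge-\frac{21\,(d+1)}{\ord(\zeta)\,\bar q^{\,\kappa}\,\bar q_i}.\]
\end{lemma}

\begin{proof}
Let $U$ be the maximum of $\bar q^{\,\kappa}\wt F_\square$ over all boxes of all types. It exists because there are only finitely many $F_r$. We first bound denominators in terms of $U$, and then deduce that $U\le d+1$.

Fix a box $\square$, a direction $i$, a root of unity $\zeta$ of order $n$ coprime to $Q$, and a valuation $\nu$ over $q_i$. Let $A$ be the set of integers $r$ such that replacing side $i$ by the single integer $r$ gives a box $\square_r$. Then $A$ is a union of classes modulo $q_i$, and it contains the entries of side $i$.

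We check that $A$ contains at least $q_i/3$ classes. If neither of the other sides has an entry that is special in its own direction, then $A\supseteq A_i$. If side $j$ has such an entry, then the third side, say $l$, lies in $A_{lj}$, and so $A\supseteq A_{ij}$.

Apply Proposition~\ref{prop:glue} with
\[p=q_i,\qquad G_r=F_{\square_r,\zeta},\qquad\mu=\frac{U}{n\prod_{l\ne i}\bar q_l^{\,\kappa_l}}.\]
The condition $\nu(G_r(r))\ge0$ holds by Proposition~\ref{prop:denom}(a) at each corner. The definition of $U$ gives $\len G_r\le\mu$. It also gives the bounds on $\len(G_r-G_s)$ for $j\le7$, since such a difference comes from a box whose type has $i$-th entry $j$. For $j\ge8$ the differences vanish. We conclude that
\begin{equation}\label{eq:val}
\nu(F_{\square,\zeta})\ge-\frac{21U}{n\,\bar q^{\,\kappa}}\quad\text{always},\qquad
\nu(F_{\square,\zeta})\ge-\frac{21U}{n\,\bar q^{\,\kappa}\,\bar q_i}\quad\text{if }\kappa_i=0.
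\end{equation}

Suppose now that $U>d+1$. Choose $\square$ attaining $U$, and $\zeta$ attaining $\wt F_\square$. Let $n=\ord(\zeta)$ and $m=\len F_{\square,\zeta}$, and let $\xi\ne0$ be the leading coefficient of $F_{\square,\zeta}$. Then $U=nm\,\bar q^{\,\kappa}$, so \eqref{eq:val} gives $\nu(\xi)\ge-21m$ at every prime above $Q$. Since $nm\le\ell^2$, Proposition~\ref{prop:denom}(b) provides an integer $1\le J\le\ell^{4m}$ such that $JQ^{21m}\xi$ is an algebraic integer.

Each conjugate of $\xi$ is the coefficient of $x^{m-1}$ in $F_{\square,\zeta'}$ for some $\zeta'$ of order $n$. The polynomial $\theta$ contributes nothing to this coefficient. Indeed, $\theta$ cancels from $F_\square$ if $\kappa\ne0$, and it affects only the frequency $1$. In the remaining case $\kappa=0$ and $n=1$, we have $m-1=U-1>d$.

So each conjugate is a signed sum of at most eight coefficients of the polynomials $\eps_{r,\zeta'}$. By \eqref{eq:small} and $m-1$ applications of Markov's inequality, it has absolute value at most $8\eta\,(2\ell^2/N)^{m-1}\le(8\eta)^m$. All conjugates of the nonzero algebraic integer $JQ^{21m}\xi$ are therefore bounded by
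\[(8\eta\,\ell^4Q^{21})^m\le(8\,d^{-50+12+31.5})^m<1,\]
which is impossible. Thus $U\le d+1$, and \eqref{eq:val} completes the proof.
\end{proof}

\begin{lemma}\label{lem:blind}
If $\theta$ is major, and $h$ is supported on $[N]$ and divisible by $H$, then $\|\langle\theta,h\rangle\|\le7\eta\,\|h\|_1$.
\end{lemma}

\begin{proof}
Fix a triple $o=(o_1,o_2,o_3)$ with $o_i\in A_i$, and fix one element of each $A_{ij}$. For $s\in\Z$, let $r(j,s)$ be the triple with $s$ in position $j$ and the fixed element of $A_{ij}$ in each position $i\ne j$. This triple lies in $W$ for every $s$. Put
\[D_{j,s}=F_{r(j,s)}-F_{r(j,o_j)},\qquad\psi(x)=F_o(x)+\sum_{j=1}^3D_{j,x}(x).\]
Then $\theta(x)-\psi(x)$ is a signed sum of seven values $\eps_r(x)$. By \eqref{eq:small}, $|\theta-\psi|\le7\eta$ on $[N]$. Since $\langle\psi,h\rangle=(h(T)\psi)(0)$ and $h/H$ has integer coefficients, it suffices to prove that $H(T)\psi$ is integer-valued.

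The values of $\psi$ lie in $\Z[1/Q]$. So we fix $i$ and show that the values of $H(T)\psi$ are $q_i$-integral. Write $\Delta_l=(T^{s_l}-1)^E$, so that $H(T)=\Delta_1\Delta_2\Delta_3$. Let $\{i,j,l\}=\{1,2,3\}$, so that $s_l=E!\,q_iq_j$, and let $\mathbf e_j$ be the $j$-th unit vector. We make two observations.

\begin{enumerate}[(a)]
\item \emph{If $\square$ has type $\mathbf e_j$, then $\Delta_lF_\square$ is $q_i$-integral.} By Lemma~\ref{lem:structure} and the choice of $E$, we have $\nu(F_{\square,\zeta})\ge-E/\ord(\zeta)$. If $\ord(\zeta)>E$, this component is already integral, because valuations are integers. Otherwise $\zeta^{s_l}=1$, and $T^{s_l}-1$ replaces the component $G(x)$ by $G(x+s_l)-G(x)$. As $q_i$ divides $s_l$, each of the $E$ applications raises $\nu(G)$ by at least $1$.
\item \emph{If $s\equiv s'\pmod{q_j}$, then $D_{j,s}-D_{j,s'}$ is $q_i$-integral.} This difference comes from a box of type $2\mathbf e_j$. By Lemma~\ref{lem:structure}, its components have valuation at least $-E/\bar q_j>-1$.
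\end{enumerate}

Consider the term $x\mapsto D_{j,x}(x)$ of $\psi$, where $j\ne i$. Its image under $\Delta_l$, evaluated at $x_0$, involves only points $x\equiv x_0\pmod{q_j}$. By (b), this value differs from $(\Delta_lD_{j,x_0})(x_0)$ by a $q_i$-integral number. By (a), it is therefore $q_i$-integral.

The remaining terms of $\psi$ are
\[F_o(x)+D_{i,x}(x)=F_{r(i,x)}(x)+\bigl(F_o-F_{r(i,o_i)}\bigr)(x).\]
The first summand is $q_i$-integral by Proposition~\ref{prop:denom}(a). The triples $o$ and $r(i,o_i)$ agree in position $i$ and have no special coordinates. So the second summand is the sum of two box differences, of types $\mathbf e_j$ and $\mathbf e_l$. By (a), these become $q_i$-integral under $\Delta_l$ and $\Delta_j$, respectively.
\end{proof}

\subsection{Proof of Property (3)}

By the construction of $S_0$, there are integers $t$ and $x_0$ with the following property. Put $\rho_x=(t+1)/P$ for $x\le x_0$ and $\rho_x=t/P$ for $x>x_0$. Then $x\in W\cap[N]$ belongs to $S_0$ exactly when $(x\bmod P)<\rho_xP$. Each class modulo $P$ contains $|W\cap[N]|/P+O(Q)$ elements of $W\cap[N]$, so $\rho_x=\rho+o(1)$.

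Form a random set $S_1$ by including each $x\in W\cap[N]$ independently with probability $\rho_x$. Writing $\theta(x)=\sum_{j=0}^d\theta_jx^j$, we have
\[\Pr[S_1+h\sim_dS_0]=\int_{[0,1)^{d+1}}\Psi(\theta)\,d\theta,\qquad
\Psi(\theta)=e(\langle\theta,h-S_0\rangle)\prod_{x\in W\cap[N]}\bigl(1-\rho_x+\rho_xe(\theta(x))\bigr).\]
The factor indexed by $x$ has modulus at most $\exp(-8\rho_x(1-\rho_x)\|\theta(x)\|^2)$. Hence the polynomials that are not major contribute at most $\exp(-\Omega(d^3))$ in absolute value.

Let $\theta$ be major. We claim that the argument of $\Psi(\theta)$ is $o(1)$, uniformly in $\theta$. For $x\in W\cap[N]$, let $\eps(x)$ be the right-hand side of the congruence in \eqref{eq:class}. Then $|\eps(x)|\le\eta$, so $\eps(x)$ is the signed distance from $\theta(x)$ to $\Z$. Put $\chi(x)=\mathbf 1_{S_0}(x)-\rho_x$. The argument of $1-\rho_x+\rho_xe(\eps)$ is $2\pi\rho_x\eps+O(|\eps|^3)$. Thus, modulo $2\pi$,
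\[\arg\Psi(\theta)=2\pi\langle\theta,h\rangle-2\pi\sum_{x\in W\cap[N]}\chi(x)\eps(x)+O(\eta\ell).\]
By Lemma~\ref{lem:blind}, the first term is $O(\eta d)$ modulo $2\pi$.

To bound the sum, restrict to one class $x=a+Qy$, one side of $x_0$, and one frequency $\alpha$ in \eqref{eq:class}. As a function of $y$, $\chi$ then has period $P$ and mean zero. Since $P>\ell\ge\ord(\alpha)$ is prime, the product $\alpha^y\chi$ has mean zero and period at most $2\ell^2$. Its partial sums are thus at most $2\ell^2$. The polynomial $R_{a,\alpha}$ is bounded by $\eta$, and by Markov's inequality its total variation is at most $2\ell^2\eta$. Summation by parts bounds this portion of the sum by $O(\ell^4\eta)$. There are at most $2Q\ell$ portions, so the whole sum is $O(Q\ell^5\eta)=o(1)$. This proves the claim.

It follows that $\operatorname{Re}\Psi\ge|\Psi|/2$ at every major polynomial. If $0\le\theta_j\le N^{-d-2}$ for all $j$, then $|\theta|\le2N^{-2}$ on $[N]$, so $\theta$ is major and $|\Psi(\theta)|\ge1/2$. Therefore
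\[\Pr[S_1+h\sim_dS_0]\ge\tfrac14N^{-(d+1)(d+2)}-\exp(-\Omega(d^3))>0,\]
because $\log N=O(\log d)$. This proves Property (3).\qed

\section{Proofs of the Helper Propositions \ref{prop:lift}, \ref{prop:denom}, \ref{prop:glue}}\label{sec:helpers}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
The $2^{\ell+1}$ subsets of $\{0,\dots,\ell\}$ fall into $\exp(O(d^2\log d))$ classes under $\sim_d$, so two distinct subsets are equivalent. Subtracting them and dividing by a power of $z$ gives a polynomial $g=\sum_ig_iz^i$ of degree at most $\ell$, divisible by $(z-1)^{d+1}$, with $g_i\in\{0,\pm1\}$ and $g_0\ne0$. Therefore
\begin{equation}\label{eq:pte}
\sum_ig_i\,\phi(y+it)=0\qquad\text{for all }y,t\in\Z.
\end{equation}

\emph{A pointwise bound.} By \eqref{eq:pte}, $\|\phi(y)\|\le\sum_{i=1}^\ell\|\phi(y+it)\|$. For $0\le y\le M/2$, average this over $1\le t\le M/(2\ell)$. For $M/2<y\le M$, use the negatives of these $t$. There are at least $M/(4\ell)$ values of $t$, and for fixed $i$ the points $y+it$ are distinct elements of $[0,M]$. The Cauchy-Schwarz inequality gives
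\[\|\phi(y)\|\le\eta_0:=2\ell^2/\sqrt M\qquad(0\le y\le M).\]

\emph{The frequencies.} For $0\le y\le M$, let $\eps(y)\equiv\phi(y)\pmod1$ satisfy $|\eps(y)|\le\eta_0$. Whenever all the points $y+it$ lie in $[0,M]$, the sum $\sum_ig_i\eps(y+it)$ is an integer by \eqref{eq:pte}. Its absolute value is at most $(\ell+1)\eta_0<1$, so it vanishes.

The case $t=1$ shows that $\eps$ extends uniquely to a solution of $g(T)\eps=0$ on $\Z$. The difference $\phi-\eps$ satisfies the same recurrence, whose first and last coefficients are $\pm1$. It is therefore integer-valued on all of $\Z$. Write $\eps(y)=\sum_\alpha\alpha^yR_\alpha(y)$, where $\alpha$ runs over some of the roots of $g$ and the $R_\alpha$ are nonzero polynomials of degree less than $\ell$.

For $1\le t\le\ell+1$, the sequence $g(T^t)\eps$ is annihilated by $g(T)$ and vanishes at $y=0,\dots,\ell$. So it vanishes identically. Comparing leading coefficients gives $g(\alpha^t)=0$ for each $\alpha$ that occurs. Since $g$ has at most $\ell$ roots, two of $\alpha,\alpha^2,\dots,\alpha^{\ell+1}$ coincide. Thus $\alpha$ is a root of unity of order at most $\ell$.

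\emph{The components.} Let $\Lambda=|R_{\alpha_0}(y_0)|$ be the largest absolute value of any component on $[-1,M+1]$. Average $\alpha_0^{-y}\eps(y)$ over $2\ell^3$ consecutive integers of $[0,M]$ within distance $3\ell^3$ of $y_0$. The result has absolute value at most $\eta_0$. By Markov's inequality, replacing every $R_\alpha(y)$ by $R_\alpha(y_0)$ changes the average by at most $6\ell^6\Lambda/M\le\Lambda/4$.

For $\alpha\ne\alpha_0$ we have $|\alpha/\alpha_0-1|\ge4/\ell^2$, so the average of $(\alpha/\alpha_0)^y$ has absolute value at most $1/(4\ell)$. These frequencies contribute at most $\Lambda/4$ in total. Hence $\Lambda\le\eta_0+\Lambda/2$, that is, $\Lambda\le4\ell^2/\sqrt M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:denom}]
(a) Let $R$ be a common multiple of the orders of the frequencies that is coprime to $Q$. On the class of $a$ modulo $R$, the function $F$ agrees with the polynomial $G_a=\sum_\zeta\zeta^aF_\zeta$. This polynomial is integer-valued on the infinite progression
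\[I_a=\{x:\ x\equiv a\ (\mathrm{mod}\ R),\ \ x\equiv r\ (\mathrm{mod}\ Q^7)\},\]
so its coefficients are rational. For a prime $p\nmid Q$, the set $I_a$ is $p$-adically dense in $a+R\Z$. By continuity, $F(\Z)\subseteq\Z[1/Q]$. Likewise, $I_a$ is $q_i$-adically dense in $r+q_i^7\Z$, so every $G_a$ is $q_i$-integral on that class. The remaining assertions follow from $F_\zeta=R^{-1}\sum_{a\bmod R}\zeta^{-a}G_a$.

(b) Let $n=\ord(\zeta)$ and $w=\wt F=nm$, and let $\xi$ be the leading coefficient of $F_\zeta$. The operator $T^j-1$ lowers the length of each nonzero component whose frequency has order dividing $j$. A component whose frequency has order $n'$ has length at most $\lfloor w/n'\rfloor$. So $\prod_{j=1}^w(T^j-1)$ annihilates $F$, and
\[G=\prod_{j=1}^{w-1}(T^j-1)\,F\]
has period $w$. Its values lie in $\Z[1/Q]$, so $wG_\zeta=\sum_{x=1}^wG(x)\zeta^{-x}\in\Z[1/Q][\zeta]$.

We compute the constant $G_\zeta$. A factor with $n\nmid j$ multiplies the leading coefficient by $\zeta^j-1$. These factors contribute $\pm n^m$ in total, since $\prod_{j=1}^{n-1}(1-\zeta^j)=n$. Each of the $m-1$ factors with $n\mid j$ multiplies the leading coefficient by $j$ times the current degree, and lowers the degree by one. Hence
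\[G_\zeta=\pm\,n^{2m-1}\bigl((m-1)!\bigr)^2\,\xi.\]
It remains to note that $w\,n^{2m-1}((m-1)!)^2\le w^{2m}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:glue}]
We first bound $\nu(G_r)$. Write $G_r(x)=\sum_ig_{r,i}(x-r)^i$. Since $G_r$ depends only on $r$ modulo $p^7$, the polynomial $G_r(r+p^7y)$ is $\nu$-integral at every $y\in\Z$. It is therefore a $\nu$-integral combination of the binomials $\binom yj$ with $j<15\mu$. As $\nu(j!)\le j/(p-1)\le30\mu/p$, we obtain
\begin{equation}\label{eq:taylor}
\nu(g_{r,i})\ge-7i-30\mu/p.
\end{equation}

Let $t=\lfloor\mu_1\rfloor$. All differences $G_r-G_s$ have degree less than $t$, so the derivative $G=G_r^{(t)}$ is independent of $r$. Suppose that $G\ne0$. The reduction of $p^{-\nu(G)}G$ to the residue field is a nonzero polynomial of degree less than $15\mu$. Since $A$ contains at least $p/3$ classes, there is an $r\in A$ at which this reduction has multiplicity $i\le45\mu/p$, possibly zero. The $i$-th Taylor coefficient of $G$ at this $r$ has valuation exactly $\nu(G)$, and it is an integer multiple of $g_{r,i+t}$. By \eqref{eq:taylor},
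\[\nu(G)\ge-7(45\mu/p+\mu_1)-30\mu/p\ge-8\mu_1.\]
This bound is trivial if $G=0$.

Now take any $r\in A$. For $i\ge t$, the number $i(i-1)\cdots(i-t+1)\,g_{r,i}$ is a Taylor coefficient of $G$. If $g_{r,i}\ne0$, its $t$ integer factors are positive and less than $p^7$. So $\nu(g_{r,i})\ge\nu(G)-7t\ge-15\mu_1$. For $i<t$, \eqref{eq:taylor} gives $\nu(g_{r,i})\ge-8\mu_1$. This proves that $\nu(G_r)\ge-15\mu_1$.

We prove the bound on differences by induction on $j$, for all families at once. The case $j=1$ follows from what we have just shown. For the inductive step, fix $a\in A$. For $u\in\Z$, the coefficient of $y^i$ in $G_{a+pu}(a+py)$ has valuation at least $i-15\mu_1$. Valuations are integers, so this coefficient is integral when $i>15\mu_1-1$. Let $\widetilde G_u(y)$ be the polynomial left after deleting all the terms with $i>15\mu_1-1$. Then
\[\len\widetilde G_u\le15\mu_1,\qquad\nu(\widetilde G_u(u))\ge0.\]
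The differences $G_{a+pu}-G_{a+pu'}$ have length at most $\mu_2\le15\mu_1$, so the deletion does not affect them:
\[(\widetilde G_u-\widetilde G_{u'})(y)=(G_{a+pu}-G_{a+pu'})(a+py).\]
Thus $(\widetilde G_u)_{u\in\Z}$ satisfies the hypotheses of the proposition with $\mu_1$ in place of $\mu$.

Let $r=a+pu$ and $s=a+pu'$ be congruent modulo $p^j$. By induction, $\nu(\widetilde G_u-\widetilde G_{u'})\ge-(14+j)\mu_{j+1}$. Substituting $y=(x-a)/p$ lowers the valuation by at most the degree, which is at most $\mu_{j+1}$. Hence $\nu(G_r-G_s)\ge-(15+j)\mu_{j+1}$, as required.
\end{proof}

\section{Conclusion}

Moments Subset Sum over the integers stays NP-hard when the targets alone carry the instance. It would be interesting to find the largest exponent $\gamma$ for which this holds. Our method needs a PTE solution of degree $d$ inside $[N]$, and the pigeonhole principle supplies one only for $d$ up to about $\sqrt N$.

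Our soundness argument uses exact equality of integers, and so it does not reach fields of size $\poly(N)$. Finally, the set $S_1$ in Property (3) is only shown to exist. We do not know how to find it in polynomial time, and the problem of \cite{GGG18} on constructing small PTE solutions efficiently is not addressed by our methods.

\begin{thebibliography}{BGLR93}

\bibitem[ABSS97]{ABSS97} S.~Arora, L.~Babai, J.~Stern and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.} 54, 1997.

\bibitem[Ark84]{Ark84} G.~I.~Arkhipov. The Hilbert-Kamke problem. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 48, 1984.

\bibitem[AT07]{AT07} A.~Alpers and R.~Tijdeman. The two-dimensional Prouhet-Tarry-Escott problem. \emph{J. Number Theory} 123, 2007.

\bibitem[BGLR93]{BGLR93} M.~Bellare, S.~Goldwasser, C.~Lund and A.~Russell. Efficient probabilistically checkable proofs and applications to approximation. \emph{STOC}, 1993.

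\bibitem[BM00]{BM00} P.~Borwein and M.~J.~Mossinghoff. Polynomials with height 1 and prescribed vanishing at 1. \emph{Experiment. Math.} 9, 2000.

\bibitem[Boy97]{Boy97} D.~W.~Boyd. On a problem of Byrnes concerning polynomials with restricted coefficients. \emph{Math. Comp.} 66, 1997.

\bibitem[CW07]{CW07} Q.~Cheng and D.~Wan. On the list and bounded distance decodability of Reed-Solomon codes. \emph{SIAM J. Comput.} 37, 2007.

\bibitem[CW10]{CW10} Q.~Cheng and D.~Wan. Complexity of decoding positive-rate primitive Reed-Solomon codes. \emph{IEEE Trans. Inf. Theory} 56, 2010.

\bibitem[ER60]{ER60} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35, 1960.

\bibitem[FL99]{FL99} G.~Freiman and S.~Litsyn. Asymptotically exact bounds on the size of high-order spectral-null codes. \emph{IEEE Trans. Inf. Theory} 45, 1999.

\bibitem[GGG18]{GGG18} V.~Gandikota, B.~Ghazi and E.~Grigorescu. NP-hardness of Reed-Solomon decoding, and the Prouhet-Tarry-Escott problem. \emph{SIAM J. Comput.} 47, 2018. arXiv:1611.03069.

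\bibitem[GS99]{GS99} V.~Guruswami and M.~Sudan. Improved decoding of Reed-Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inf. Theory} 45, 1999.

\bibitem[GV05]{GV05} V.~Guruswami and A.~Vardy. Maximum-likelihood decoding of Reed-Solomon codes is NP-hard. \emph{IEEE Trans. Inf. Theory} 51, 2005.

\bibitem[Hab04]{Hab04} K.~Habiro. Cyclotomic completions of polynomial rings. \emph{Publ. Res. Inst. Math. Sci.} 40, 2004.

\bibitem[Hol81]{Hol81} I.~Holyer. The NP-completeness of some edge-partition problems. \emph{SIAM J. Comput.} 10, 1981.

\bibitem[IJ94]{IJ94} R.~W.~Irving and M.~R.~Jerrum. Three-dimensional statistical data security problems. \emph{SIAM J. Comput.} 23, 1994.

\bibitem[KLP17]{KLP17} G.~Kuperberg, S.~Lovett and R.~Peled. Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.} 27, 2017.

\bibitem[Woo22]{Woo22} T.~D.~Wooley. Subconvexity and the Hilbert-Kamke problem. arXiv:2201.02699, 2022.

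\bibitem[WZ26]{WZ26} D.~Wan and J.~Zhang. NP-hardness of bounded distance decoding for Reed-Solomon codes. arXiv:2609.29120, 2026.

\end{thebibliography}

\end{document}
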